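# Concave Likelihoods for Large Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies maximum likelihood estimation of a binary-action supermodular game from a single observed equilibrium. In a connected game, at most one equilibrium selection rule makes the log-likelihood concave in the intercepts at every noise scale. This rule exists exactly when the game has a weighted potential, and it selects the potential maximizer. Under it, the exact likelihood can be evaluated and maximized in randomized polynomial time. Our main result is that the log-likelihood is, up to a constant, at least as curved as that of a probit with exogenous regressors, with further curvature supplied by pairs of agents who act alike. The estimator therefore obeys the error bound of that probit, up to a logarithm, without any weak dependence condition. In a peer effects game with $T$ agents and degrees $d_t$, comparable across linked agents, it attains the minimax rate $(\sum_t 1/d_t)^{-1/2}$ up to a factor $\sqrt{\log T}$.

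## 1 Introduction

People take up a technology, a habit or a relationship more readily when those around them do. An economist who wants to measure this force often has one observation to work with: the choices made in one school, one village or one industry. It is natural to read those choices as a Nash equilibrium (NE) of a supermodular game with complete information, and to estimate payoffs by maximum likelihood.

Three difficulties arise. The game may have many equilibria, so there is no likelihood until one is selected (Bresnahan and Reiss, 1991; Tamer, 2003). The likelihood is an integral with one dimension for each decision. Finally, a single equilibrium is not a sample of independent observations. When complementarities are strong, one agent's shock can change the behavior of much of the population.

Graham and Pelican (2023) select the minimal NE and construct an unbiased importance sampler for the resulting likelihood. With it they fit games having more than ten thousand decisions. They give no bound on the number of draws required, and they leave open the statistical behavior of the estimator in a single large game.

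This paper shows that one way of resolving the first difficulty also resolves the other two. For each outcome, take the shocks at which it is the only NE and form their convex hull. If the game has a weighted potential (Monderer and Shapley, 1996), these hulls tile the space of shocks, and they select the potential maximizer. No other selection rule has convex regions. This equilibrium is also the one singled out by global games (Carlsson and van Damme, 1993; Frankel, Morris and Pauzner, 2003) and, for exact potentials, by robustness to incomplete information (Ui, 2001).

Convexity makes the log-likelihood concave and computable. Our main theorem says how concave it is. Let $R_t$ be the regressors of decision $t$, including endogenous ones such as the share of peers who act. For every outcome, the curvature is at least a constant times $\sum_t R_tR_t'$, plus a second term that is absent from an ordinary probit. With $k$ parameters and $T$ decisions, the maximum likelihood estimate (MLE) consequently satisfies
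$$\sum_t\{R_t'(\hat\theta-\theta_0)\}^2=O_p(k\log T).$$
Apart from the logarithm, this is what one would obtain if there were no simultaneity. The interactions may be strong, the network sparse or dense, and $k$ may grow with $T$.

Existing single-game theory takes other routes. Menzel (2016) treats games in which agents interact through an aggregate. Leung (2019) proves central limit theorems on networks under a bound on the strength of interactions. Gao and Li (2026) obtain conservative finite-sample confidence sets for network formation under arbitrary selection, where parameters are only partially identified. Rates like ours are known for Ising models (Chatterjee, 2007; Bhattacharya and Mukherjee, 2018; Dagan et al., 2021). Those proofs use an explicit formula for the law of one action given the others, and a complete information game has no such formula.

Several ingredients are borrowed. Fox and Lazzati (2017) study identification under potential maximization. Concavity of the likelihood of a randomly perturbed optimizer follows from Prékopa (1973) and was noted by Papandreou and Yuille (2011). Tarlow, Adams and Zemel (2012) sample the perturbations using graph cuts, and Fotakis et al. (2021) learn a Gaussian mean from independent observations of a convex partition. Our computational result assembles these ideas with known integration algorithms. The convex hull argument uses Edmonds (1970) and Shapley (1971), and it has a counterpart in contracting with externalities (Segal, 2003; Morris, Oyama and Takahashi, 2022). The uniqueness theorem, the curvature inequality and their statistical consequences are, to our knowledge, new.

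Section 2 explains the ideas with two players. Section 3 treats peer effects, and Section 4 the general case. Proofs are in the appendices.

Throughout, $\Phi$ is the standard normal distribution function, $\gamma$ is standard Gaussian measure, and $e_t$ is a unit vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise they depend only on the bound $B$ introduced below.

## 2 A two-player game

Two neighbors decide whether to join a service. Agent $t$ joins, $y_t=1$, if $a_t+\delta y_{-t}\ge U_t$. The costs $U_1,U_2$ are independent standard normals and $\delta>0$.

### Scenarios

The thresholds $a_t$ and $a_t+\delta$ cut the plane into nine rectangles, which Graham and Pelican call scenarios. Eight have a unique NE. In the middle square both $(0,0)$ and $(1,1)$ are equilibria. The minimal rule assigns the whole square to $(0,0)$. The region for $(1,1)$ is then a quadrant with a notch, which is not convex.

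Consider instead the corners $(a_1,a_2+\delta)$ and $(a_1+\delta,a_2)$ of the square. Each borders the set where $(1,1)$ is the only NE, and also the set where $(0,0)$ is the only NE. Both regions can be convex only if the square is cut along the segment joining these corners. This cut selects the risk-dominant equilibrium.

### Likelihood

The probability that both agents join becomes
$$\Pr\left(U_1\le a_1+\delta,\quad U_2\le a_2+\delta,\quad U_1+U_2\le a_1+a_2+\delta\right).\tag{1}$$
The inequalities are linear in shocks and parameters jointly, so (1) is log-concave in $(a_1,a_2,\delta)$.

Its curvature has two sources. The first two inequalities are those of a probit of own action on peer action, and they supply the usual curvature. Now raise $\delta$ while holding $a_1+\delta$ and $a_2+\delta$ fixed. The probit does not change, but the third inequality removes a growing triangle of area $\delta^2/2$. A pair who act alike thus supplies curvature in a direction where the probit has none.

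In a large game there is an inequality for every coalition. We will show that these cannot crowd out the contributions of individuals and pairs.

## 3 Peer effect games

### 3.1 Likelihood

Let $T$ agents be linked by an undirected network, with degrees $d_t\ge1$ and row-normalized adjacency matrix $G$. Agent $t$ acts if
$$X_t'\beta+\delta G_ty\ge U_t,$$
where $G_t$ is row $t$ of $G$ and the $U_t$ are independent standard normals. The network and covariates are fixed. The parameter $\theta=(\beta',\delta)'$ lies in a compact convex set $\Theta\subset\mathbb R^k$ on which $\delta\ge0$.

The observed outcome $Y$ maximizes the weighted potential
$$\Pi(y)=\sum_td_ty_t(X_t'\beta-U_t)+\delta\cdot\#\{\text{links whose two ends both act}\}.$$
Switching $y_t$ on changes $\Pi$ by $d_t$ times agent $t$'s gain from acting. The maximizer is therefore an NE, and it is almost surely unique.

Write $\ell(\theta)$ for the log-probability of the observed outcome. Here and below, $\hat\theta$ denotes any point of $\Theta$ with $\ell(\hat\theta)\ge\max_\Theta\ell-1$.

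### 3.2 Estimation from one network

The relevant sample size is $\|G\|^2=\sum_t1/d_t$.

**Theorem 1 (Peer Effects Game).** *Let $B\ge1$. Suppose that $|X_t'\beta|+\delta\le B$ on $\Theta$, and that linked agents have degrees within a factor $B$ of each other.*

*(i) For every $\theta_0\in\Theta$,*
$$\mathbb E|\hat\delta-\delta_0|\le \frac{C\sqrt{k\log T}}{\|G\|}.$$

*(ii) Suppose the first regressor is constant and $\Theta$ contains $(-\varepsilon/2,0,\dots,0,\varepsilon)$ for all $0\le\varepsilon\le1/B$. Then every estimator $\tilde\delta$ has*
$$\sup_{\theta_0\in\Theta}\mathbb E|\tilde\delta-\delta_0|\ge\frac{c}{\|G\|}.$$
*This bound holds whichever NE is played.*

*(iii) Suppose $d_t\le B$, $\|X_t\|\le B$, $\sum_tX_tX_t'\succeq (T/B)I$ and $\delta_0\ge1/B$. Then, for fixed $k$, $\sqrt T(\hat\theta-\theta_0)$ is bounded in probability, uniformly over such games.*

*Proof.* See Appendix F.

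The upper and lower bounds hold network by network. On a $d$-regular network the rate is $\sqrt{d/T}$, up to the logarithm. Part (i) needs no variation in covariates. Since $B$ is arbitrary, the theorem covers games whose equilibria differ in the actions of a positive fraction of agents, including games at a tipping point.

## 4 Supermodular games

Now let $t=1,\dots,T$ index binary decisions. The gain from setting $y_t=1$ is $g_t(y;\theta)-U_t$, where
$$g_t(y;\theta)=R_t(y)'\theta$$
and the known vector $R_t(y)\in\mathbb R^k$ does not depend on $y_t$. An equilibrium is a profile in which every decision is a best response to the others.

For $s\ne t$, let $\Delta_{ts}(y)$ be the change in $R_t(y)$ when $y_s$ goes from zero to one. Put $M_{ts}(\theta)=\max_y\Delta_{ts}(y)'\theta$ and $M_{tt}=0$.

**Assumption 1 (Supermodular Potential Game).**

(i) $\Theta\subset\mathbb R^k$ is compact and convex, and $g_t(y;\theta)$ is nondecreasing in $y$ for each $\theta\in\Theta$.

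(ii) There are known weights $\omega_t>0$ and a function $W:\{0,1\}^T\to\mathbb R^k$ with $W(y+e_t)-W(y)=\omega_tR_t(y)$ whenever $y_t=0$.

(iii) $Y$ maximizes $\Pi(y)=W(y)'\theta-\sum_t\omega_ty_tU_t$ at $\theta=\theta_0\in\Theta$.

(iv) The $U_t$ are independent standard normals.

**Assumption 2 (Bounds).** For some $B\ge1$ and all $t$, $y$ and $\theta\in\Theta$:

(i) $|g_t(y;\theta)|\le B$;

(ii) $\sum_sM_{ts}(\theta)\le B$;

(iii) $\omega_t\le B\omega_s$ whenever $\Delta_{ts}$ is not identically zero.

### Examples

**Example 1 (Peer effects).** Section 3 has $R_t(y)=(X_t',G_ty)'$ and $\omega_t=d_t$.

**Example 2 (Network formation).** The decisions are the undirected links among $m$ agents. Link $ij$ yields joint surplus
$$X_{ij}'\beta+A_i+A_j+\frac{\delta}{m}\sum_ly_{il}y_{jl}-U_{ij}.$$
The weights equal one, and the strategic part of the potential is $\delta/m$ times the number of triangles. The fixed effects $A_i$ are part of $\theta$.

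**Example 3 (Unknown network).** A group of $m$ agents plays $N$ times with independent shocks, so $T=mN$. Agent $i$ acts if $a_i+\sum_j\Gamma_{ij}y_j\ge U_i$. The parameters are the intercepts and the symmetric nonnegative matrix $\Gamma$, which has zero diagonal and bounded row sums.

### 4.1 Equilibrium selection

We first show that Assumptions 1(ii) and 1(iii) are forced by concavity. Fix nondecreasing functions $g_t$, and do not assume a potential. A *selection rule* is a measurable map $u\mapsto Y(u)$ that picks an equilibrium for each shock vector $u$. Call the game *connected* if every decision influences every other, directly or through a chain.

**Theorem 2 (Uniqueness of the Concave Rule).** *In a connected game, the following properties of a selection rule are equivalent.*

*(a) For every $y$ and $\lambda>0$, the function $a\mapsto\Pr(Y(\lambda U-a)=y)$ is log-concave on $\mathbb R^T$, where $U$ is standard normal.*

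*(b) Each set $\{u:Y(u)=y\}$ is convex up to a null set.*

*(c) There are weights $\omega_t>0$ and a function $P$ with $P(y+e_t)-P(y)=\omega_tg_t(y)$ whenever $y_t=0$. For almost every $u$, $Y(u)$ maximizes $P(y)-\sum_t\omega_ty_tu_t$.*

*Proof.* See Appendix B.

### 4.2 Curvature and estimation

Define the observable matrix
$$J(y)=\sum_tR_t(y)R_t(y)'+\sum_{s\ne t:\;y_s=y_t}\Delta_{ts}(y)\Delta_{ts}(y)'.$$
The first sum is the design matrix of the naive probit. The second collects the pairs who act alike.

**Theorem 3 (Curvature).** *Under Assumptions 1 and 2, for every outcome $y$, the function*
$$\theta\mapsto\log\Pr{}_\theta(Y=y)+\frac c2\,\theta'J(y)\theta$$
*is concave on $\Theta$, where $c>0$ depends only on $B$.*

*Proof.* See Appendix C.

The proof expresses curvature as the least energy of a vector field that follows the moving faces of the region of integration. Lowering the costs of an agent's like-minded peers, and raising them if she abstains, by a bounded total amount makes every larger coalition containing her irrelevant. Such a change has a bounded likelihood cost. Each individual face and each pair face therefore forces a definite amount of energy, and these amounts can be added.

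**Theorem 4 (Estimation, General Case).** *Under Assumptions 1 and 2, let $\alpha\in(0,1)$ and*
$$q=k\log(1+2BT)+B+2+\log(1/\alpha).$$
*With probability at least $1-\alpha$,*
$$\ell(\theta_0)\ge\max_\Theta\ell-q\qquad\text{and}\qquad(\hat\theta-\theta_0)'J(Y)(\hat\theta-\theta_0)\le Cq.$$

*Proof.* See Appendix D.

In Example 2, with a fixed number of covariates, this gives $(\hat\delta-\delta_0)^2=O_p(m\log m/\mathrm{RSS})$. Here RSS is the residual sum of squares from regressing $m^{-1}\sum_lY_{il}Y_{jl}$ on the covariates and agent dummies.

In Example 3, an agent with $U_i<-B$ always acts. Hence, outside an event of probability $m^2e^{-cN}$, each pair acts alike in at least $cN$ plays. When $N\ge C\log m$, the whole network is recovered with $\|\hat\Gamma-\Gamma\|^2=O_p(m^2\log(mN)/N)$.

### 4.3 Computation

Checking whether $y$ maximizes $\Pi$ is a supermodular maximization problem, which takes polynomial time (Grötschel, Lovász and Schrijver, 1981). With pairwise interactions it is a minimum cut. The following algorithm combines this check with the device of replicating latent data (Doucet, Godsill and Robert, 2002).

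> **Algorithm 1: Likelihood Maximizer**
>
> **Inputs:** the outcome $y$, the set $\Theta$, and a number of copies $r$.
>
> 1. Consider the convex set of $(\theta,U^{(1)},\dots,U^{(r)})$ such that $\theta\in\Theta$ and $y$ maximizes $\Pi$ at each $(\theta,U^{(j)})$.
> 2. Using a log-concave sampler, draw a point of this set with density proportional to the product of the $r$ shock densities.
>
> **Output:** the $\theta$ component of the draw.

**Theorem 5 (Computation).** *Impose Assumptions 1(i)–(iii) and 2(i). Let $U\sim N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[1/B,B]$. Suppose that $W$ and membership in $\Theta$ can be evaluated in polynomial time. Suppose also that $\Theta$ contains a known ball of radius $1/\rho$ and lies within distance $\rho$ of the origin. Then $\ell$ is concave, and each of the following takes randomized time polynomial in $T,k,B,\rho,1/\varepsilon$ and $1/\eta$:*

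*(i) evaluating the likelihood to relative error $\varepsilon$, with probability $1-\eta$;*

*(ii) sampling the flat-prior posterior to total variation error $\varepsilon$;*

*(iii) finding a point with $\ell(\theta)\ge\max_\Theta\ell-\varepsilon$, with probability $1-\eta$.*

*Proof.* See Appendix E.

### 4.4 Technical comments

**Confidence sets.** By Theorem 4, $\{\theta:\ell(\theta)\ge\max\ell-q\}$ is a convex confidence set with finite-sample coverage. Forming it does not require the constant in Theorem 3. Its squared diameter in the $J(Y)$ norm is at most $Cq$.

**Correlated shocks.** Theorem 5 allows tastes to be correlated across actions or agents, an extension raised by Graham and Pelican. Theorems 3 and 4 are proved for independent shocks.

**Constants.** The constant in Theorem 3 deteriorates quickly with $B$, and the polynomials in Theorem 5 have high degree. We report no numerical experiments.

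## 5 Conclusion

Selecting the potential maximizer turns likelihood estimation of a large supermodular game into a concave program, solvable in polynomial time. One equilibrium then carries, up to constants and a logarithm, at least as much information as a probit sample with the same regressors. For peer effects the resulting rate is optimal up to a logarithm.

The results concern this selection rule and do not settle the behavior of the MLE under the minimal one. They require a potential, which excludes the directed support model fitted by Graham and Pelican. Theorem 2 shows that no selection rule gives a concave likelihood at all noise scales in a connected game without one. We have also not derived a limit distribution for the MLE. Whether Wald and likelihood ratio statistics have their usual limits away from tipping points remains open.

# Appendix

## A The region of integration

Fix an outcome $y$. Put $\chi_t=2y_t-1$ and $x_t=\chi_tU_t$, so that $x$ is again standard normal. Call a nonempty set of decisions *uniform* if $y$ is constant on it.

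Let $y^A$ be $y$ with the decisions in $A$ reversed. The loss in potential from this reversal is
$$\sigma_A=\Pi(y)-\Pi(y^A)=h_A'\theta-n_A'x,$$
where $h_A=W(y)-W(y^A)$ and $n_A=\sum_{t\in A}\omega_te_t$. We have $\sigma_\emptyset=0$ and, for $t\notin A$,
$$\sigma_{A\cup\{t\}}=\sigma_A+\omega_t\{\chi_tg_t(y^A;\theta)-x_t\}.\tag{2}$$

**Lemma A.1.** *For $\theta\in\Theta$, the profile $y$ maximizes $\Pi$ if and only if $x$ lies in*
$$K(\theta)=\{x:\sigma_A\ge0\text{ for all uniform }A\}.$$
*Under Assumption 2(i), $K(\theta)$ contains the orthant $\{x:x_t\le-B\text{ for all }t\}$.*

*Proof.* Necessity is clear. The function $\Pi$ is supermodular, so every profile $y'$ satisfies
$$\Pi(y')\le\Pi(y\vee y')+\Pi(y\wedge y')-\Pi(y).$$
Each of $y\vee y'$ and $y\wedge y'$ equals $y$ or reverses a uniform set. On $K(\theta)$ the right side is thus at most $\Pi(y)$. The last claim follows from (2) by induction on $|A|$. ∎

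Ties have probability zero, so $\ell(\theta)=\log\gamma(K(\theta))$.

For a set $S$ of decisions, let $K_{-S}$ be the set of $x_{-S}$ satisfying the constraints for all uniform $A$ disjoint from $S$. In particular $K_{-\emptyset}=K$.

**Lemma A.2.** *Under Assumption 2(i), every vector $z\ge0$ satisfies*
$$\gamma(K_{-S}-z)\ge\gamma(K_{-S})\exp\{-(B+1)\|z\|_1-\|z\|^2/2\}.$$

*Proof.* Condition a standard normal vector $x$ to lie in $K_{-S}$. Given the other coordinates, any $x_t\le-B$ is feasible by (2). So $x_t$ is a standard normal truncated above at a point no smaller than $-B$. Hence
$$\mathbb Ex_t\ge-\Phi'(B)/\Phi(-B)\ge-(B+1).$$
The ratio $\gamma(K_{-S}-z)/\gamma(K_{-S})$ equals $\mathbb E\exp(z'x-\|z\|^2/2)$. Apply Jensen's inequality. ∎

## B Proof of Theorem 2

**(c) implies (a).** The regions are polyhedra up to null sets. By Prékopa's theorem, which says that marginals of log-concave functions are log-concave, the Gaussian measure of a translated convex set is log-concave in the translation.

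**(a) implies (b).** As $\lambda\to0$, the probability in (a) converges to $\mathbf 1\{Y(-a)=y\}$ for almost every $a$. By log-concavity, the set on which it converges to one is convex.

**(b) implies (c).** Let $\mathcal C_y$ be the closure of a convex version of $\{u:Y(u)=y\}$. These sets have disjoint interiors.

*Existence of a potential.* For an ordering $\pi$ of the decisions, let $u_t^\pi$ be the value of $g_t$ when exactly the predecessors of $t$ act. If $u<u^\pi$ in every coordinate, the first decision must equal one in any equilibrium, then the second, and so on. If $u>u^\pi$, the last must equal zero, then the one before it, and so on. Thus $\mathcal C_{\mathbf 1}$ contains the orthant below $u^\pi$, and $\mathcal C_{\mathbf 0}$ contains the orthant above it.

Separate these two convex sets by a hyperplane, with $\omega'u\le b$ on $\mathcal C_{\mathbf 1}$ and $\omega\neq0$. Then $\omega\ge0$, and $\omega'u^\pi=b$ for every $\pi$. Swapping adjacent decisions $s,t$ in $\pi$ gives
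$$\omega_t\{g_t(y+e_s)-g_t(y)\}=\omega_s\{g_s(y+e_t)-g_s(y)\}\quad\text{whenever }y_s=y_t=0.$$
If $\omega_t>0$ and $s$ influences $t$, this forces $\omega_s>0$. By connectedness all weights are positive. The display also says that the sum of $\omega_tg_t$ along an increasing path from $\mathbf 0$ to $y$ does not depend on the path. Call this sum $P(y)$.

*The rule maximizes it.* Use the notation of Appendix A for this potential. By (2), $A\mapsto P(y)-P(y^A)$ is submodular on the subsets of $\{t:y_t=1\}$, and also on the subsets of $\{t:y_t=0\}$.

Edmonds (1970) proves the following for a submodular $f$ with $f(\emptyset)=0$. The polyhedron $\{z:\sum_{t\in A}z_t\le f(A)\text{ for all }A\}$ is the sum of the nonpositive orthant and the convex hull of the vectors of marginal contributions, one for each ordering.

Apply this to each of the two groups, with $z_t=\omega_tx_t$. It shows that $K$ is the convex hull of the orthants below the points
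$$x_t^*=\chi_tg_t(y^{A_t}),$$
where each group is ordered and $A_t$ is the set of predecessors of $t$ in its group.

If $x<x^*$, then $y$ is the only equilibrium. To see this, take first the group with $y_t=1$. Its last member has $u_t<g_t(\mathbf 0)$ and must act. Working backward, each member must act once the later ones do. In the other group the last member has $u_t>g_t(\mathbf 1)$, and the same induction shows that all must abstain.

It follows that $\mathcal C_y$ contains every $u$ at which $y$ maximizes the potential. The latter sets cover $\mathbb R^T$, and the $\mathcal C_y$ overlap only in null sets. So the two families agree up to null sets. ∎

## C Proof of Theorem 3

Fix $y$ and two points $\theta^0,\theta^1\in\Theta$. Put $v=\theta^1-\theta^0$ and $\theta^\tau=\theta^0+\tau v$.

Choose a smooth convex function $\psi$ that vanishes on $(-\infty,0]$, has bounded second derivative, and satisfies $\psi''\ge1$ on $[1,2]$. Define
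$$H_N(x,\tau)=\frac{\|x\|^2}2+\sum_{A\text{ uniform}}\psi\big(-N\sigma_A(x,\theta^\tau)\big),\qquad \ell_N(\tau)=\log\int \frac{e^{-H_N(x,\tau)}}{(2\pi)^{T/2}}\,dx.$$
By dominated convergence, $\ell_N(\tau)\to\ell(\theta^\tau)$.

For now fix $\tau\in(0,1)$. Write $K=K(\theta^\tau)$, and evaluate $g_t$ and $M_{ts}$ at $\theta^\tau$. Let $\mu$ be $\gamma$ conditioned on $K$. For a vector field $w$ in the Sobolev space $H^1(\mu)$, put
$$Q(w)=\int\big(\|w\|^2+\|\nabla w\|^2\big)\,d\mu.$$
Call $w$ *admissible* if, for every uniform $A$, its boundary values satisfy $n_A'w=h_A'v$ almost everywhere on the part of $\partial K$ where only constraint $A$ binds. This says that $w$ moves with that face.

The first lemma adapts to polyhedra a variational formula in the tradition of Brascamp and Lieb (1976) and Ball, Barthe and Naor (2003).

**Lemma C.1.** *We have $-\ell_N''(\tau)\ge-1/N$, and*
$$\liminf_{N\to\infty}\{-\ell_N''(\tau)\}\ge\inf\{Q(w):w\text{ admissible}\}.$$

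*Proof.* Write $H=H_N$, and let $\mathbb E_N$ denote expectation under the density proportional to $e^{-H}$. Then
$$-\ell_N''=\mathbb E_N\partial_\tau^2H-\mathbb E_Nf^2,\qquad f=\partial_\tau H-\mathbb E_N\partial_\tau H.$$

Let $\mathcal L\varphi=-\operatorname{tr}\nabla^2\varphi+\nabla H'\nabla\varphi$. For a smooth $H$ with $\nabla^2H\succeq I$, the functions $\mathcal L\varphi$ with $\varphi\in C_c^\infty$ are dense among square-integrable functions of mean zero (Cordero-Erausquin, Fradelizi and Maurey, 2004). Choose $\varphi$ with $\mathbb E_N(\mathcal L\varphi-f)^2\le1/N$. Integration by parts gives
$$\mathbb E_N[f\mathcal L\varphi]=\mathbb E_N[\nabla f'\nabla\varphi],\qquad\mathbb E_N(\mathcal L\varphi)^2=\mathbb E_N\big[\|\nabla^2\varphi\|^2+\nabla\varphi'\,\nabla^2H\,\nabla\varphi\big].$$

Substitute these into $\mathbb E_Nf^2\le1/N+2\mathbb E_N[f\mathcal L\varphi]-\mathbb E_N(\mathcal L\varphi)^2$. With $w_N=-\nabla\varphi$, completing the square yields
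$$-\ell_N''+\frac1N\ge\mathbb E_N\Big[\|w_N\|^2+\|\nabla w_N\|^2+N^2\sum_A\psi''(-N\sigma_A)\,(n_A'w_N-h_A'v)^2\Big].\tag{3}$$
This proves the first claim.

For the second, assume the lower limit is finite and pass to a subsequence attaining it. On $K$ the density under $\mathbb E_N$ is that of $\mu$ times a constant tending to one. So $w_N$ is bounded in $H^1(\mu)$. A further subsequence has a weak limit $w$, and $Q(w)$ is at most the lower limit.

It remains to show that $w$ is admissible. In this paragraph constants may depend on the game but not on $N$. Take a small closed disc $D$ in a face where only $A$ binds, and put $F_N=n_A'w_N-h_A'v$. Consider the slab over $D$ on which $-2/N\le\sigma_A\le0$. For large $N$ no other constraint is violated there, so the density is bounded below. By (3), the integral of $\|\nabla F_N\|^2$ over the slab is $O(1)$, and the integral of $F_N^2$ over its outer half is $O(N^{-2})$. The fundamental theorem of calculus along normals gives
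$$\int_DF_N^2\le O(N)\int_{\text{outer half}}F_N^2+O(1/N)\int_{\text{slab}}\|\nabla F_N\|^2=O(1/N).$$
The trace map is weakly continuous, so $n_A'w=h_A'v$ on $D$. ∎

Write $p_t=\chi_tg_t(y)-x_t=\sigma_{\{t\}}/\omega_t$. The next lemma isolates one or two decisions from all larger coalitions.

**Lemma C.2.** *For each uniform $S$ with $|S|\le2$ there is a set $E_S$ of values of $x_{-S}$ with the following properties.*

*(i) $\gamma(E_S)\ge c\,\gamma(K)$.*

*(ii) If $x_{-S}\in E_S$ and the constraints indexed by subsets of $S$ hold, then all other constraints hold strictly.*

*(iii) On $E_S$, $p_r>3M_{rt}$ for all $r\notin S$ and $t\in S$.*

*Proof.* Both $\omega_t\Delta_{tr}$ and $\omega_r\Delta_{rt}$ equal the same second difference of $W$. Hence $\omega_tM_{tr}=\omega_rM_{rt}$, and Assumption 2 gives $\sum_rM_{rt}\le B^2$.

Put $z_r=3\sum_{t\in S}M_{rt}$ for $r\notin S$, so that $\|z\|_1\le6B^2$. Let $E_S$ be the interior of $K_{-S}-z$. Since $\gamma(K)\le\gamma(K_{-S})$, Lemma A.2 gives (i).

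On $E_S$, every uniform $A$ disjoint from $S$ satisfies
$$\sigma_A>\sum_{r\in A}\omega_rz_r=3\sum_{t\in S}\sum_{r\in A}\omega_tM_{tr}.$$
Taking $A=\{r\}$ gives (iii).

Reversing $A$ changes $g_t$ by at most $\sum_{r\in A}M_{tr}$. So for $S'\subseteq S$, equation (2) gives
$$\sigma_{A\cup S'}\ge\sigma_A+\sigma_{S'}-\sum_{t\in S'}\sum_{r\in A}\omega_tM_{tr}>\sigma_{S'}.$$
This proves (ii). ∎

We will restrict $w$ to coordinate lines and planes. By Fubini's theorem and density of smooth functions, almost every such restriction is in $H^1$ on bounded sets and has the same boundary values as $w$.

**Lemma C.3.** *Every admissible $w$ satisfies $Q(w)\ge c\sum_t(R_t(y)'v)^2$.*

*Proof.* Fix $t$ and $x_{-t}\in E_{\{t\}}$. By Lemma C.2(ii), the segment $0\le p_t\le1$ lies in $K$, and only constraint $\{t\}$ binds at $p_t=0$. Since $h_{\{t\}}=\omega_t\chi_tR_t(y)$, admissibility gives $w_t=b_t$ at that endpoint, where $b_t=\chi_tR_t(y)'v$. Therefore
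$$b_t^2\le2\int_0^1\{w_t^2+(\partial_tw_t)^2\}\,dp_t.$$

On the segment $|x_t|\le B+1$, so the normal density of $x_t$ is at least $c$. Integrate over $E_{\{t\}}$ and use Lemma C.2(i) to obtain
$$\int\{w_t^2+(\partial_tw_t)^2\}\,d\mu\ge c\,b_t^2.$$
Sum over $t$. ∎

**Lemma C.4.** *Every admissible $w$ satisfies $Q(w)\ge c\sum_{s\ne t:\,y_s=y_t}(\Delta_{ts}(y)'v)^2$.*

*Proof.* Fix a pair with $y_s=y_t$ and $\nu=\Delta_{ts}(y)'v\ne0$. Put $m_{ts}=\Delta_{ts}(y)'\theta^\tau$. As a function of $\tau\in[0,1]$ it is affine, nonconstant and nonnegative, so it is positive at our interior point. We also have $m_{ts}/m_{st}=\omega_s/\omega_t\in[1/B,B]$.

By (2), $h_{\{s,t\}}=h_{\{s\}}+h_{\{t\}}-\omega_t\Delta_{ts}(y)$. In the coordinates $\xi_1=p_t/m_{ts}$ and $\xi_2=p_s/m_{st}$, the three constraints indexed by subsets of $\{s,t\}$ are therefore
$$\xi_1\ge0,\qquad\xi_2\ge0,\qquad\xi_1+\xi_2\ge1.$$
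Let $\mathcal T$ be the trapezoid on which these hold and $\xi_1+\xi_2\le2$. Let $\mathcal D_{st}$ be the set of $x$ with $\xi\in\mathcal T$ and $x_{-\{s,t\}}\in E_{\{s,t\}}$. By Lemma C.2(ii), $\mathcal D_{st}\subset K$.

Fix $x_{-\{s,t\}}\in E_{\{s,t\}}$, and put
$$u_1=b_t-w_t,\qquad u_2=(\omega_s/\omega_t)(b_s-w_s).$$
Admissibility says that $u_1=0$ on the edge $\xi_1=0$, that $u_2=0$ on the edge $\xi_2=0$, and that $u_1+u_2=\nu$ on the edge $\xi_1+\xi_2=1$.

An $H^1$ function on the fixed domain $\mathcal T$ that vanishes on one edge has boundary $L^2$ norm at most an absolute constant times the $L^2$ norm of its gradient. Hence
$$\int_{\mathcal T}\big(\|\nabla_\xi u_1\|^2+\|\nabla_\xi u_2\|^2\big)\,d\xi\ge c\,\nu^2.$$

In two dimensions this integral is unchanged when both coordinates are rescaled equally. Our two scale factors differ by a ratio of at most $B$. Returning to the coordinates $(x_s,x_t)$ thus costs only a constant, however small $m_{ts}$ is.

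On the trapezoid $|x_s|,|x_t|\le3B$. Integrating over $E_{\{s,t\}}$ as in Lemma C.3 gives
$$\int_{\mathcal D_{st}}\big\{(\partial_tw_t)^2+(\partial_sw_s)^2+(\partial_sw_t)^2+(\partial_tw_s)^2\big\}\,d\mu\ge c\,\nu^2.\tag{4}$$

We now sum (4) over unordered pairs. Each off-diagonal derivative appears for only one pair. The diagonal derivative $\partial_tw_t$ appears for every pair containing $t$, but on disjoint sets. Indeed, $p_s\le2M_{st}$ on $\mathcal D_{st}$, whereas for $r\ne s$ Lemma C.2(iii) gives $p_s>3M_{st}$ on $\mathcal D_{rt}$.

The left sides therefore sum to at most $Q(w)$. Since (4) holds for both orders of each pair, the lemma follows. ∎

**Completion of the proof.** Lemmas C.1, C.3 and C.4 give
$$\liminf_N\{-\ell_N''(\tau)\}\ge c\,v'J(y)v\qquad\text{for every }\tau\in(0,1).$$
For $\kappa\in(0,1)$,
$$\ell_N(\kappa)-(1-\kappa)\ell_N(0)-\kappa\ell_N(1)=\int_0^1\{\min(\tau,\kappa)-\tau\kappa\}\{-\ell_N''(\tau)\}\,d\tau.$$
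The kernel is nonnegative with integral $\kappa(1-\kappa)/2$, and $-\ell_N''\ge-1$. By Fatou's lemma,
$$\ell(\theta^\kappa)\ge(1-\kappa)\ell(\theta^0)+\kappa\ell(\theta^1)+\frac c2\,\kappa(1-\kappa)\,v'J(y)v.\tag{5}$$
This is the asserted concavity. ∎

## D Proof of Theorem 4

Use the seminorm $|v|_*=\max_{t,y}|R_t(y)'v|$. The set $\Theta$ lies in its ball of radius $B$. By the usual volume argument, $\Theta$ has a $1/T$-net of at most $(1+2BT)^k$ points, all in $\Theta$.

Suppose $|\theta-\tilde\theta|_*\le1/T$. By (2), $h_A'\tilde\theta\ge h_A'\theta-\sum_{t\in A}\omega_t/T$. Hence $K(\tilde\theta)\supseteq K(\theta)-T^{-1}\mathbf 1$, and Lemma A.2 gives
$$\ell(\tilde\theta)\ge\ell(\theta)-B-2.$$

For each fixed $\tilde\theta$, the likelihood ratio $\exp\{\ell(\tilde\theta)-\ell(\theta_0)\}$ has mean one. Markov's inequality and a union bound over the net show that $\max_\Theta\ell-\ell(\theta_0)\le q$ with probability at least $1-\alpha$.

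On this event, apply (5) at the midpoint of $\hat\theta$ and $\theta_0$:
$$\frac c8(\hat\theta-\theta_0)'J(Y)(\hat\theta-\theta_0)\le\max_\Theta\ell-\frac{\ell(\hat\theta)+\ell(\theta_0)}2\le\frac{q+1}2.$$
This proves the theorem. The same inequality, applied to any two points of the confidence set in Section 4.4, bounds its diameter. ∎

## E Proof of Theorem 5

The set $\{(\theta,x):\theta\in\Theta,\ x\in K(\theta)\}$ is convex by Lemma A.1, so Prékopa's theorem shows that $\ell$ is concave. Membership can be decided in polynomial time, as explained in Section 4.3. Running times count arithmetic operations.

We use the following result (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Suppose a convex body in $\mathbb R^n$ has a membership oracle, contains a known ball of radius $1/L$, and lies within distance $L$ of the origin. Let $V$ be a convex quadratic with $0\le V\le L$ on the body. Then, in time polynomial in $n,L,1/\varepsilon$ and $1/\eta$, one can estimate the integral of $e^{-V}$ over the body to relative error $\varepsilon$ with probability $1-\eta$. One can also sample the corresponding density to total variation error $\varepsilon$.

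Every $K(\theta)$ contains the unit ball centered at $-(B+1)\mathbf 1$. So the likelihood is at least $\exp\{-\mathrm{poly}(T,B)\}$, uniformly in $\theta$. Truncating $x$ to a ball of radius $\mathrm{poly}(T,B,\log(1/\varepsilon'))$ then changes it by a relative amount at most $\varepsilon'$. The quoted result gives (i).

It also applies to the truncated set in Algorithm 1, which contains the product of $\Theta$ with $r$ such unit balls. Taking $\varepsilon'$ small relative to $1/r$, we can sample $\theta$, to any prescribed total variation error, from the density on $\Theta$ proportional to $e^{r\ell}$. The case $r=1$ is (ii).

For (iii) we use an annealing bound of the kind in Kalai and Vempala (2006). Let $\theta^*$ maximize $\ell$, with value $\ell^*$. Then
$$r^k\int_\Theta e^{r(\ell-\ell^*)}\,d\theta=\int_{r(\Theta-\theta^*)}\exp\big[r\{\ell(\theta^*+u/r)-\ell^*\}\big]\,du.$$
By concavity, both the domain and the integrand on the right increase with $r$. Differentiating the logarithm of the left side shows that the mean of $\ell^*-\ell(\theta)$, under the density proportional to $e^{r\ell}$, is at most $k/r$.

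Take $r=\lceil2k/(\varepsilon\eta)\rceil$ and total variation error $\eta/2$. Markov's inequality gives (iii). ∎

## F Proof of Theorem 1

Assumptions 1 and 2 hold with $\omega_t=d_t$ and $\Delta_{ts}=(0',G_{ts})'$. Hence, for $v=(v_\beta',v_\delta)'$,
$$v'J(Y)v=\sum_t(X_t'v_\beta+G_tYv_\delta)^2+m(Y)v_\delta^2,\qquad m(Y)=\sum_{s\ne t:\,Y_s=Y_t}G_{ts}^2.\tag{6}$$
Note also that $\|G\|^2=\sum_t1/d_t\ge1$.

**Part (i).** Let $Z_t=\mathbf 1\{U_t<-B\}$. These indicators are independent, and $Z_t=1$ implies $Y_t=1$. So
$$m(Y)\ge\tilde m=\sum_{s\ne t}G_{ts}^2Z_sZ_t,\qquad\mathbb E\tilde m=\Phi(-B)^2\|G\|^2.$$

Changing $Z_t$ changes $\tilde m$ by at most $\sum_s(G_{ts}^2+G_{st}^2)$. Each of these bounds is at most $1+B$, and they sum to $2\|G\|^2$. The Efron–Stein inequality gives $\operatorname{Var}\tilde m\le C\|G\|^2$. By Chebyshev's inequality,
$$\Pr\big(m(Y)<c\|G\|^2\big)\le C/\|G\|^2.\tag{7}$$

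Integrating the tail bound of Theorem 4 and using (6) gives $\mathbb E[m(Y)(\hat\delta-\delta_0)^2]\le Ck\log T$. Since $|\hat\delta-\delta_0|\le B$,
$$\mathbb E|\hat\delta-\delta_0|\le\frac{C\sqrt{k\log T}}{\|G\|}+\frac{C}{\|G\|^2},$$
which proves (i).

**Part (ii).** Let $P_0$ be the law of $Y$ at $\theta=0$. It is uniform on $\{0,1\}^T$. Let $P_1$ be the law at $(-\varepsilon/2,0,\dots,0,\varepsilon)$, where $g_t(y)=(\varepsilon/2)G_t\chi$ and $\chi=2y-\mathbf 1$.

Any selected outcome is an equilibrium, and log-concavity gives $2\Phi(z)\le\exp(\sqrt{2/\pi}\,z)$. Therefore
$$P_1(y)\le\prod_t\Phi(\chi_tg_t(y))\le2^{-T}\exp\Big\{\sqrt{2/\pi}\,\frac\varepsilon2\,\chi'G\chi\Big\}.$$

Under $P_0$ the $\chi_t$ are independent random signs. For a matrix $G$ with zero diagonal, there are absolute constants such that $\mathbb E\exp(\lambda\chi'G\chi)\le\exp(C\lambda^2\|G\|^2)$ whenever $|\lambda|\le c/\|G\|$ (Rudelson and Vershynin, 2013). Thus
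$$\sum_y\frac{P_1(y)^2}{P_0(y)}\le\exp(C\varepsilon^2\|G\|^2).$$

Take $\varepsilon=c/\|G\|$, with $c\le1/B$ small enough that the total variation distance between $P_0$ and $P_1$ is at most $1/2$. Then every estimator satisfies
$$\mathbb E_0|\tilde\delta|+\mathbb E_1|\tilde\delta-\varepsilon|\ge\varepsilon/2.$$

**Part (iii).** Here constants may also depend on $k$. Now $\|G\|^2\ge T/B$. By (6), (7) and the condition on the covariates, $J(Y)\succeq cTI$ with probability at least $1-C/T$.

For $\delta>0$, the outcome is a fixed function of $V=(X\beta-U)/\delta$, because
$$\Pi(y)/\delta=\sum_td_ty_tV_t+\#\{\text{links whose two ends both act}\}.$$
So $\ell$ is differentiable there, and its score is the conditional expectation given $Y$ of the score of $V$. The latter has components
$$-X'U\qquad\text{and}\qquad(T-\|U\|^2+U'X\beta)/\delta.$$
Hence $\mathbb E\|\nabla\ell(\theta_0)\|^2\le CT$.

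On the event $J(Y)\succeq cTI$, Theorem 3 and $\ell(\hat\theta)\ge\ell(\theta_0)-1$ give
$$cT\|\hat\theta-\theta_0\|^2\le1+\|\nabla\ell(\theta_0)\|\,\|\hat\theta-\theta_0\|.$$
It follows that $\sqrt T\,\|\hat\theta-\theta_0\|$ is bounded in probability, uniformly over the stated class. ∎
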